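# How Much Noisy Data Forces a Glitch?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A glitch, as defined by Chandra et al., is a short interval of one feature over which a model's output moves one way and then back. We ask when the training data forces a glitch, regardless of the learning algorithm. Consider $n$ uniformly random examples with $m$ features and noisy labels, and put $\lambda=n^{1/m}/m$. Up to polynomial factors, a glitch-free decision tree can memorize $m!$ examples, while $m^m$ examples force a glitch in every model. For growing $\lambda$ and $\ln n=o(m^2)$, the least glitch magnitude of an interpolating classifier lies asymptotically between $\lambda$ and $e\lambda$. Real-valued models obey a different law: the least magnitude needed to fit below the noise level is $\Theta(\lambda/\log m)$. The lower bounds come from an average-case converse to the known bound of glitch magnitude by the Lipschitz constant.

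## 1 Introduction

Post-training audits search a model for behavior that deserves an explanation. Chandra et al. [1] proposed *glitches* as such an audit target. A glitch consists of three inputs that differ in one feature, where the middle output lies above both outer outputs or below both. Its magnitude is its height divided by its width. They found glitches in nearly every tree ensemble they examined, and conjectured that most are caused by a local shortage of training data.

A developer who is shown a glitch might answer that the data left no choice. With one feature this can be true: three applicants labeled reject, accept, reject force a glitch in every model that fits them. With several continuous features, however, no two examples lie on a common axis-parallel line. The training set then contains no glitch, and any obstruction must be global. We therefore ask:

> *How large a glitch must every model contain if it fits $n$ noisy examples with $m$ features?*

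To our knowledge this question has not been considered. The answer is governed by $\lambda=n^{1/m}/m$, and it has three parts.

*First*, we show that small glitches imply robustness on average. For classifiers we obtain the optimal constant, and for real-valued scores a necessary logarithmic factor appears (Props. 1 and 2).

*Second*, we locate the point at which glitches become unavoidable. As $m\to\infty$, every labeling has a glitch-free fit if $\lambda$ stays below $1/e$, and noisy labels have none if $\lambda$ stays above $1$. Beyond that point we determine the forced magnitude for classifiers within a factor $e+o(1)$ (Cor. 1).

*Third*, we show that the forced magnitude for real-valued scores is $\Theta(\lambda/\log m)$ (Cor. 2). Classifiers need magnitude $\Omega(\lambda)$ for the same task, and Lipschitz models need Lipschitz constant $\Omega(\lambda)$.

### Related Work

Chandra et al. [1] prove that the glitches of an $L$-Lipschitz model have magnitude at most $L/2$, and observe that the converse fails. Their other theoretical results concern finding glitches in a given model.

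Laws of robustness say that fitting noise forces a large Lipschitz constant. Bubeck and Sellke [2] prove such a law in terms of the number of parameters, and von Berg et al. [3] give a version for the stability of classifiers. Closest to our question is the lower bound of order $n^{1/m}$ of Wu, Huang and Zhang [4], which holds for arbitrary models. These results do not force glitches, since a glitch-free model may be arbitrarily steep.

Harms and Yoshida [5] bound the number of grid cells on which a classifier is non-constant, in terms of the connected components of its axis-parallel slices. Their lemma can be used to obtain a grid version of Prop. 1, and hence our lower bounds for classifiers, up to constant factors. What is new in Prop. 1 is the optimal constant, which Thm. 2 raises to the power $m$. Holzman, Moran and Shlimovich [6] study set families that are simple on every axis-parallel line, and show that such families can have empirical means that fail to converge uniformly at every sample size. Counting oscillations per line is thus not enough, and our lower bounds use their widths.

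Our constructions borrow three standard ideas: McShane's extension formula [7], the solution of difference constraints by shortest paths [8], and superposing bumps at geometric scales as in Takagi's function [9].

## 2 Motivating Case Studies

Two examples show how much freedom a glitch-free model has.

**Case Study I: Median Splits.** Take $2^m$ points that have distinct values in every feature. Build a tree that splits at the median of feature $i$ at depth $i$. Each leaf receives one point, so the tree can fit any labeling. It is glitch-free, because an axis-parallel line passes through at most two leaves. One might guess that $2^m$ is about the limit, since each feature has used its one permitted change.

**Case Study II: Diagonal Stripes.** The classifier $\lfloor x_1+\dots+x_m\rfloor \bmod 2$ on $[0,1]^m$ changes its label $m$ times along the main diagonal. It is nevertheless glitch-free, because one feature moves the sum by at most $1$. We will bend these stripes around the data. For $m=30$, the resulting glitch-free classifier memorizes $10^{27}$ uniformly random points with arbitrary labels.

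## 3 Formalizing Glitches and Average Robustness

A *model* is a Borel function $f\colon[0,1]^m\to\mathbb R$, and a *classifier* is a model with values in $\{0,1\}$. Decision trees use tests $x_i\le\theta$ with real thresholds. Our lower bounds hold for all models, and our upper bounds are attained by single trees. Both therefore apply to tree ensembles. We place no limit on model size.

**Definition 1 (Glitch [1]).** Let $h$ be the restriction of $f$ to an axis-parallel line. Points $a<b<c$ form a *glitch* if $h(b)$ is strictly larger, or strictly smaller, than both $h(a)$ and $h(c)$. Its *magnitude* is
$$\frac{\min\{|h(b)-h(a)|,\ |h(b)-h(c)|\}}{c-a}.$$
We write $\Gamma(f)$ for the supremum of all magnitudes, with $\Gamma(f)=0$ if $f$ is glitch-free.

Let $B(x,\varepsilon)=\{y\in[0,1]^m:\|y-x\|_\infty\le\varepsilon\}$ for $0<\varepsilon\le 1$. The *mean oscillation* of a bounded model is
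$$\operatorname{Osc}_\varepsilon(f)=\int_{[0,1]^m}\Big(\sup_{B(x,\varepsilon)}f-\inf_{B(x,\varepsilon)}f\Big)\,dx .$$
Such partial suprema of Borel functions are Lebesgue measurable. For a classifier, $\operatorname{Osc}_\varepsilon(f)$ is the fraction of inputs at which local robustness fails.

**Proposition 1.** *Every classifier with $\Gamma(f)\le\alpha$ satisfies $\operatorname{Osc}_\varepsilon(f)\le 2m\varepsilon(\lfloor\alpha\rfloor+1)$.*

*Proof.* Put $K=\lfloor\alpha\rfloor+1$. Let $Z_i$ be the set of $x$ such that $f$ is constant on the points of $B(x,\varepsilon)$ that agree with $x$ in features $i+1,\dots,m$. Then $Z_0$ is the whole cube and $Z_m$ is the set of robust inputs. It suffices to show that $Z_{i-1}\setminus Z_i$ has length at most $2K\varepsilon$ on every line in direction $i$.

Fix such a line. Perturbing its first $i-1$ features by at most $\varepsilon$ gives a family $\mathcal F$ of functions $[0,1]\to\{0,1\}$. A *block* is a maximal interval on which all members of $\mathcal F$ equal one common constant. On our line, $Z_{i-1}$ is the union of the blocks. Passing to $Z_i$ removes length at most $\varepsilon$ at each end of each block. Nothing is removed at the left end of a block containing $0$, or at the right end of a block containing $1$.

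If $h\in\mathcal F$ takes alternating values at $t_0<\dots<t_s$, then
$$s-1\le\alpha(t_s-t_0).\tag{1}$$
Indeed, the maximal constant intervals of $h$ around $t_1,\dots,t_{s-1}$ are disjoint and lie in $(t_0,t_s)$. Each has length at least $1/\alpha$, and none can exist if $\alpha=0$.

Choose points $p_1<\dots<p_r$ in distinct blocks. Call a consecutive pair a *tie* if its two values agree. Between the points of a tie, some member of $\mathcal F$ takes the other value. Cut the sequence at the left point of every tie, so that adjacent pieces share an endpoint.

- On a piece $p_u,\dots,p_v$ that starts with a tie, some member alternates on $v-u+2$ points. By (1), $v-u\le\alpha(p_v-p_u)$.
- On the initial tie-free piece $p_1,\dots,p_v$, possibly a single point, every member alternates. Hence $v-1\le1+\alpha(p_v-p_1)$.

Summing gives $r\le K+1$. The blocks are thus finite in number, and we now take one point from each.

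If the first block contains $0$ and the last contains $1$, then at most $2r-2\le2K$ ends lose length. Otherwise we may assume by symmetry that the first block misses $0$. Some member then takes the other value at a point $q<p_1$. The bound for the initial piece improves to $v-1\le\alpha(p_v-q)$, so $r\le K$. Again at most $2K$ ends lose length. ∎

*Remark 1 (Optimality).* Suppose $\alpha$ is zero or not an integer. Place $K$ thresholds in $(0,1)$ on every feature, with consecutive ones $1/\alpha$ apart, and output the parity of the total number exceeded. This classifier has $\Gamma\le\alpha$, and $\operatorname{Osc}_\varepsilon=1-(1-2K\varepsilon)^m\sim2mK\varepsilon$ as $\varepsilon\to0$.

Real-valued scores can also oscillate with small amplitude at small scales. This costs a logarithm.

**Proposition 2.** *Every model with values in $[0,1]$ and $\Gamma(f)\le\alpha$ satisfies*
$$\operatorname{Osc}_\varepsilon(f)\le4m\varepsilon\,\big(1+T_{\lceil1/\varepsilon\rceil}\big),\qquad\text{where } T_k=\sum_{j=1}^k\min\{1,\alpha/j\}.$$

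*Proof.* Let $U_i(x)$ be the supremum of $f$ over the points of $B(x,\varepsilon)$ that agree with $x$ in features $i+1,\dots,m$. Every restriction $h$ of $f$ to an axis-parallel line satisfies
$$h(b)\le\max\{h(a),h(c)\}+\alpha(c-a)\qquad(a\le b\le c).\tag{2}$$
This inequality is preserved by pointwise suprema. It therefore also holds when $h$ is the restriction of $U_{i-1}$ to a line in direction $i$. Fix such an $h$.

We claim that all points $v_0\le p_1\le v_1\le\dots\le p_k\le v_k$ in $[0,1]$ satisfy
$$\sum_{j=1}^kh(p_j)-\sum_{j=0}^kh(v_j)\le T_k.\tag{3}$$
For $k=0$ this holds because $h\ge0$. For $k\ge1$, choose $j$ with $v_j-v_{j-1}\le1/k$. Delete $p_j$ and whichever of $v_{j-1},v_j$ has the larger value. The remaining points are still interleaved, and by (2) the left side drops by at most $\min\{1,\alpha/k\}$. Induction gives (3).

Let $R(t)=\sup\{h(s)-h(t):s\in[t,t+\varepsilon]\cap[0,1]\}$. For $t\in(0,\varepsilon)$, apply (3) with $v_j=\min\{t+j\varepsilon,1\}$ and take the supremum over the $p_j$. Since $h\le1$, we get
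$$\sum_{j\ge0:\ t+j\varepsilon<1}R(t+j\varepsilon)\le1+T_{\lceil1/\varepsilon\rceil}.$$
Integrating over $t$ gives $\int_0^1R\le\varepsilon(1+T_{\lceil1/\varepsilon\rceil})$. The same bound holds for perturbations to the left. Hence $\int(U_i-U_{i-1})\le2\varepsilon(1+T_{\lceil1/\varepsilon\rceil})$. Sum over $i$, and add the corresponding bound for $1-f$. ∎

Thus bounded glitch magnitude gives mean oscillation $O(\varepsilon\log(1/\varepsilon))$. The converse that fails pointwise in [1] holds on average, up to a logarithm.

## 4 Forced Glitches in Decision Tree Ensemble Models

Fix a noise level $\eta\in(0,1/2]$ and let $m\ge2$. A *noisy sample* consists of $n$ independent copies $(X_j,Y_j)$ of a pair $(X,Y)$. Here $X$ is uniform on $[0,1]^m$, $Y\in\{0,1\}$, and
$$\eta\le\Pr[Y=1\mid X]\le1-\eta .$$
This covers any ground truth whose labels are flipped with probability $\eta$. Recall that $\lambda=n^{1/m}/m$. All asymptotic statements refer to $m\to\infty$.

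### 4.1 Problem Statement

**Problem 1 (Exact fit by a classifier).** Determine $\Gamma_{\rm label}$, the infimum of $\Gamma(f)$ over classifiers with $f(X_j)=Y_j$ for all $j$.

**Problem 2 (Fit below the noise level).** Determine $\Gamma_{\rm score}$, the infimum of $\Gamma(f)$ over models with $\frac1n\sum_j|f(X_j)-Y_j|\le\eta/2$.

Every model has expected absolute error at least $\eta$ on a fresh example, which explains the name of Problem 2.

### 4.2 Exact Fits by Classifiers

We begin with a deterministic condition under which the stripes of Case Study II can be bent to fit all labelings. For $\alpha\ge1$, define
$$\operatorname{cost}(x,y)=\sum_{i=1}^m\max\{0,\lceil\alpha(y_i-x_i)\rceil\}.$$
This cost satisfies the triangle inequality, and $\operatorname{cost}(x,x)=0$. A *cycle* is a cyclic sequence of $r\ge2$ sample points with distinct indices. Its cost is the sum of the costs of its $r$ steps. It is *cheap* if its cost is at most $r-2$.

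**Proposition 3.** *If there is no cheap cycle, then every labeling is fitted exactly by a decision tree classifier $f$ with $\Gamma(f)\le\alpha$. For $\alpha=1$, this tree is glitch-free.*

*Proof.* Let $w_{jk}$ be the largest integer that is at most $\operatorname{cost}(X_j,X_k)$ and congruent to $Y_k-Y_j$ modulo $2$. The $w$-weight of a cycle of length $r$ is even and at least $(r-1)-r=-1$. It is therefore nonnegative.

Let $z_k$ be $Y_1$ plus the shortest-path distance from $1$ to $k$ under $w$. Then $z_k\equiv Y_k\pmod2$ and $z_k-z_j\le\operatorname{cost}(X_j,X_k)$ for all $j,k$. Define
$$L(x)=\min_j\big(z_j+\operatorname{cost}(X_j,x)\big),\qquad f=L\bmod2 .$$
Then $L(X_k)=z_k$, so $f$ fits the labels. Moreover, $f$ is determined by finitely many tests $x_i\le\theta$, so it is a decision tree.

The triangle inequality gives $L(y)-L(x)\le\operatorname{cost}(x,y)$ for all $x,y$. If $y$ is obtained from $x$ by increasing one feature by $t$, it follows that
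$$0\le L(y)-L(x)\le\lceil\alpha t\rceil .$$
A glitch of $f$ requires $L$ to increase by at least $2$, so its width exceeds $1/\alpha$. For $\alpha=1$, no such interval fits in the cube. ∎

The next theorem allows dependent features. The uniform distribution is the case $M=1$.

**Theorem 1.** *Let $\alpha\ge1$, and let $X_1,\dots,X_n$ be drawn independently from a density on $[0,1]^m$ bounded by $M$. Suppose that*
$$n\le\frac{(\alpha m/e)^m}{8\alpha m^2M}.$$
*With probability at least $1-2^{-m}$, every labeling is fitted exactly by a decision tree classifier with $\Gamma\le\alpha$, which is glitch-free if $\alpha=1$.*

*Proof.* We bound the expected number of cheap cycles.

**Short cycles.** Almost surely, the points have distinct values in every feature. Each feature then increases at least once around any cycle, so every cycle costs at least $m$. A cheap cycle therefore has length $r\ge m+2$.

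**Long cycles.** Define
$$\operatorname{slack}(x,y)=\operatorname{cost}(x,y)-\alpha\sum_i(y_i-x_i)\ge0,\qquad \varphi=m\cdot\operatorname{slack}+(\ln m)\cdot\operatorname{cost}.$$
Around a cycle the linear terms cancel, so total slack equals total cost. On a cheap cycle, the sum of $\varphi$ is therefore at most $(m+\ln m)(r-1)$. Since $\varphi\ge0$, the same bound holds for the sum over the first $r-1$ steps.

For fixed $x$, the integral of $e^{-\varphi(x,y)}$ over $y$ factors over the features. Substitute $u=\alpha(y_i-x_i)$, and split according to the value $a=\max\{0,\lceil u\rceil\}$. Each factor is at most
$$\frac1\alpha\sum_{a\ge0}m^{-a}\int_{-\infty}^ae^{-m(a-u)}\,du=\frac1{\alpha(m-1)} .$$

Apply Markov's inequality to the product of $e^{-\varphi}$ over the first $r-1$ steps, integrating out the points from last to first. A given sequence of $r$ distinct indices is a cheap cycle with probability at most $q^{r-1}$, where
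$$q=\frac{me^mM}{(\alpha(m-1))^m}\le4mM\Big(\frac e{\alpha m}\Big)^m .$$
The hypothesis gives $nq\le1/(2\alpha m)$ and $n\le(\alpha m)^m$. The expected number of cheap cycles is thus at most
$$\sum_{r\ge m+2}n(nq)^{r-1}\le\frac{2(\alpha m)^m}{(2\alpha m)^{m+1}}\le2^{-m}.$$
Prop. 3 completes the proof. ∎

For the converse, we show that a classifier with small glitches is constant on a box large enough to contain both labels.

**Theorem 2.** *Let $K\ge1$ be an integer, and suppose that*
$$n\ge336\,\eta^{-1}m^2\ln(mK)\,(mK)^m .$$
*With probability at least $1-2^{-m}$, every classifier that fits the noisy sample exactly has $\Gamma\ge K$.*

*Proof.* Let $f$ be any classifier with $\Gamma(f)<K$, and put $\varepsilon=(1-1/m)/(2mK)$. By Prop. 1, $f$ is constant on $B(x,\varepsilon)$ for a set of $x$ of measure at least $1/m$.

Let $N(x)$ count the features of $x$ within $\varepsilon$ of $0$ or $1$. The mean of $2^{N(x)}$ is $(1+2\varepsilon)^m\le e$, so $2^{N(x)}>3m$ on a set of measure less than $1/m$. Hence $f$ is constant on some box whose sides are all at least $\varepsilon$ and whose volume is at least
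$$\frac{(2\varepsilon)^m}{3m}\ge\frac1{12m(mK)^m}.$$

Shrink this box so that its corners lie on the grid of step $1/(16m^2K)$. Each side loses at most $1/(8m^2K)\le\varepsilon/(2m)$, so the volume is at most halved. Thus $f$ is constant on a grid box of volume at least $v=1/(24m(mK)^m)$.

There are at most $(16m^2K)^{2m}\le(mK)^{12m}$ grid boxes. The probability that one of volume at least $v$ misses one of the two labels is at most
$$2(mK)^{12m}e^{-\eta vn}\le2(mK)^{-2m}\le2^{-m}.$$
This event does not depend on $f$. Outside it, no classifier with $\Gamma<K$ fits the sample. ∎

**Corollary 1.** *The following hold with probability $1-o(1)$.*

1. *If $\limsup\lambda<1/e$, then a glitch-free decision tree fits the sample exactly.*
2. *If $\liminf\lambda>1$, then every model whose thresholded output fits the sample exactly has a glitch.*
3. *If $\lambda\to\infty$ and $\ln n=o(m^2)$, then $(1-o(1))\lambda\le\Gamma_{\rm label}\le(e+o(1))\lambda$.*

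*Proof.* We have $n=(\lambda m)^m$. Item 1 follows from Thm. 1 with $\alpha=1$. Item 2 follows from Thm. 2 with $K=1$, since thresholding a glitch-free model gives a glitch-free classifier. For item 3, fix $\delta\in(0,1)$ and take $\alpha=(1+\delta)e\lambda$ and $K=\lfloor(1-\delta)\lambda\rfloor$. Since $\ln\lambda=o(m)$, both theorems apply for large $m$. ∎

### 4.3 Fits by Real-Valued Scores

We first prove the lower bound for Problem 2, together with the bounds against which it should be compared.

**Theorem 3.** *Let $\lambda\ge192$. With probability at least $1-192/(\eta2^m)$, every model $f$ that fits below the noise level satisfies*
$$\Gamma(f)\ge\frac{\lambda}{192\,(1+2\ln(96m))}.$$
*If such an $f$ is a classifier, then $\Gamma(f)\ge\lambda/48-1$. If it is $L$-Lipschitz in each feature, then $L\ge\lambda/48$.*

*Proof.* Clipping $f$ to $[0,1]$ does not increase its error, its glitch magnitudes or its Lipschitz constant. So assume that $f$ has values in $[0,1]$.

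Put $k=\lfloor\lambda m/2\rfloor\ge\lambda m/4\ge48m$. Divide the cube into $k^m$ cells of side $1/k$, and let $\mu=n/k^m\ge2^m$. Call a cell *rich* if it contains at least $3\eta\mu/4$ examples of each label. By Chebyshev's inequality, a cell fails to be rich with probability at most $32/(\eta2^m)$. By Markov's inequality, at least $5/6$ of the cells are rich with the stated probability.

Let $o_Q=\sup_Qf-\inf_Qf$ for a cell $Q$. Two oppositely labeled examples in $Q$ have total error at least $1-o_Q$. The average of $o_Q$ over all cells is at most $\operatorname{Osc}_{1/k}(f)$. Pairing examples within the rich cells therefore gives
$$\frac\eta2\ge\frac{3\eta}4\Big(\frac56-\operatorname{Osc}_{1/k}(f)\Big),\qquad\text{so}\qquad\operatorname{Osc}_{1/k}(f)\ge\frac16 .$$
The claim for classifiers now follows from Prop. 1. The claim for Lipschitz models follows from $\operatorname{Osc}_{1/k}(f)\le2mL/k$.

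For a general model, put $z=\Gamma(f)/k$. We may assume $z\le1$. Prop. 2 gives $T_k\ge k/(24m)-1\ge k/(48m)$, so $z>0$. Comparison with an integral gives $T_k\le kz(1+\ln(1/z))$. Hence
$$z\,(1+\ln(1/z))\ge\frac1{48m}.$$
The left side is at most $2\sqrt z$, so $\ln(1/z)\le2\ln(96m)$. Substituting this back and using $k\ge\lambda m/4$ proves the claim. ∎

To match this bound, we need a function of one variable that is steep at most points but has only small glitches. Its glitches must also stay small under steep perturbations.

**The zigzag.** Fix an integer $J\ge1$. Start with $g_0=0$ and a single *flat* $[0,1]$ of length $\ell_0=1$. For $j=1,\dots,J$, put $\sigma_j=J+2-j$ and cut every flat of generation $j-1$ into five intervals of generation $j$:
$$\text{flat},\quad\text{ramp},\quad\text{flat},\quad\text{ramp},\quad\text{flat}.$$
Each ramp has length $\ell_{j-1}/(2\sigma_j)$, and each new flat has length $\ell_j=\ell_{j-1}(1-1/\sigma_j)/3$. Obtain $g_j$ from $g_{j-1}$ by adding a trapezoid of height $\ell_{j-1}/2$ on each old flat, rising on the first ramp and falling on the second. Ramps are never modified again. Extend everything with period $1$, and put $g=g_J$.

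The construction has the following properties.

- **(Z1)** We have $\ell_{j-1}/6\le\ell_j\le\ell_{j-1}/3$, and hence $0\le g-g_j\le\frac34\ell_j$.
- **(Z2)** Any two ramps of generation at most $j$ are at least $\ell_j$ apart, and $g_j$ is constant between consecutive ones.
- **(Z3)** In each period, the flats of generation $j$ have total length $(J+1-j)/(J+1)$. So the ramps of generation $j$, whose absolute slope is $\sigma_j$, have total length $1/(J+1)$. Each period has $3^J-1$ ramps.

For a ramp $R$, let $V_R(s,t)$ be the variation of $g$ on the part of $R$ between $s$ and $t$. Each $V_R$ is a pseudometric bounded by $1/2$, so
$$\rho(s,t)=|s-t|+\max_RV_R(s,t)$$
is a metric on $\mathbb R$.

Finally, let $W$ be the continuous $8$-periodic function that equals $0$ on $[0,3]$, equals $1$ on $[4,7]$, and is linear on $[3,4]$ and $[7,8]$. It is $1$-Lipschitz, and it is monotone on every interval of length $3$.

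**Proposition 4.** *Let $h$ be a real function on an interval, with $|h(s)-h(t)|\le\rho(s,t)$ for all $s,t$. Then every glitch of $W\circ(g+h)$ has magnitude at most $9$.*

*Proof.* Consider a glitch $a<b<c$ of width $w=c-a$. Its height is at most $1$, so we may assume $w\le1$. Two values of $g+h$ on $[a,c]$ then differ by at most $\frac34+1+\frac12<3$, so $W$ is monotone on these values. Since a glitch contains both a rise and a fall, it suffices to show that $g+h$ is monotone on $[a,c]$ up to an additive error $9w$.

Let $j\le J$ be the largest index with $\ell_j\ge w$. By (Z2), $[a,c]$ overlaps at most one ramp of generation at most $j$ in positive length. So $g_j$ is monotone on $[a,c]$, say nondecreasing.

If $j<J$, then $\ell_j\le6\ell_{j+1}<6w$. In that case $0\le g-g_j\le4.5w$, and every ramp of a later generation has height at most $3w$. Both statements hold trivially if $j=J$. For $a\le s\le t\le c$, we conclude that
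$$g(t)-g(s)\ge g_j(t)-g_j(s)-4.5w,\qquad\rho(s,t)\le g_j(t)-g_j(s)+4w .$$
Subtracting gives $(g+h)(t)-(g+h)(s)\ge-9w$. The nonincreasing case is symmetric. ∎

**Theorem 4.** *There is an absolute constant $C$ such that, with probability $1-o(1)$ uniformly in $n$, some decision tree with $\Gamma\le C\lambda/\ln m$ fits the sample below the noise level.*

*Proof.* Use the zigzag with $J=\lfloor\frac12\log_3m\rfloor$, and put $\beta=8e^8\lambda/(J+1)$. Draw $\theta_1,\dots,\theta_m$ uniformly from $[0,1]$, independently of each other and of the sample. Define the metric
$$D(x,y)=\sum_{i=1}^m\rho(\beta x_i+\theta_i,\ \beta y_i+\theta_i).$$
Call an example *isolated* if its $D$-distance to every other example exceeds $6$.

**Most examples are isolated.** If $t$ lies in a ramp, at distance at least $1/m$ from both its ends, let $\kappa(t)$ be the absolute slope of that ramp. Otherwise let $\kappa(t)=1$. In the first case, $\rho(s,t)\ge|s-t|+\kappa(t)\min\{|s-t|,1/m\}$. In both cases,
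$$\int_{\mathbb R}e^{-m\rho(s,t)}\,ds\le\frac2{m\kappa(t)}+\frac{2e^{-\kappa(t)}}m\le\frac4{m\kappa(t)} .\tag{4}$$

The numbers $t_i=\beta X_{1,i}+\theta_i$ are independent and uniform modulo $1$. The excluded ends of ramps occupy length at most $2\cdot3^J/m\le2/\sqrt m$ per period. By (Z3),
$$\mathbb E\ln\kappa(t_i)\ge\frac{\ln((J+1)!)}{J+1}-\frac{2\ln(J+1)}{\sqrt m}\ge\ln(J+1)-1-o(1).$$
Since $0\le\ln\kappa\le\ln(J+1)$, Chebyshev's inequality shows that $\prod_i\kappa(t_i)\ge((J+1)/e^2)^m$ with probability $1-o(1)$.

Condition on values of $X_1$ and $\theta$ for which this holds. For $k\ne1$, the variables $\beta X_{k,i}+\theta_i$ are independent and have densities at most $1/\beta$. Markov's inequality and (4) give
$$\Pr[D(X_1,X_k)\le6]\le e^{6m}\prod_{i=1}^m\frac4{\beta m\kappa(t_i)}\le\Big(\frac{4e^8}{\beta m(J+1)}\Big)^m=\frac{2^{-m}}n .$$
So $X_1$ is isolated with probability $1-o(1)$. By symmetry and Markov's inequality, with probability $1-o(1)$ all but at most $\eta n/2$ examples are isolated.

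**Fitting the isolated examples.** Let $G(x)=\sum_ig(\beta x_i+\theta_i)$. For each isolated example, choose $b_j\in[-3,3]$ with $W(G(X_j)+b_j)=Y_j$. Define
$$H(x)=\min_{j\text{ isolated}}\big(b_j+D(X_j,x)\big),\qquad F=W\circ(G+H).$$
Isolation gives $H(X_j)=b_j$. Hence $F$ fits every isolated example exactly, and its mean error is at most $\eta/2$.

The function $H$ is $1$-Lipschitz for $D$. On a line in direction $i$, written in the variable $t=\beta x_i+\theta_i$, the model $F$ therefore has the form in Prop. 4. Thus $\Gamma(F)\le9\beta$.

**Conversion to a tree.** Round each feature of the input to the nearest value that this feature takes in the sample, breaking ties downward, and then apply $F$. The result is a decision tree that agrees with $F$ on the sample. A glitch $a<b<c$ of this tree rounds to a glitch $a'<b'<c'$ of $F$ with the same height. Since $a\le(a'+b')/2$ and $c\ge(b'+c')/2$, we have $c-a\ge(c'-a')/2$. So the tree has $\Gamma\le18\beta=O(\lambda/\ln m)$. ∎

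Thms. 3 and 4 settle Problem 2 up to absolute constants.

**Corollary 2.** *If $\lambda\ge192$, then with probability $1-o(1)$,*
$$\Gamma_{\rm score}=\Theta\!\left(\frac{n^{1/m}}{m\log m}\right).$$

In particular, the logarithm in Prop. 2 cannot be removed. Without it, the proof of Thm. 3 would give $\Gamma_{\rm score}=\Omega(\lambda)$ for large $\lambda$.

## 5 Discussion

Noisy data does force glitches, but only once the sample size reaches $m^me^{-O(m)}$. With a few dozen continuous features of moderately bounded density, no realistic sample is that large. In that setting, glitches must be attributed to the training procedure or to limits on model size. This is consistent with the conjecture in [1], which concerns models produced by actual training. Our results also delimit what a passed glitch audit certifies. It implies robustness at small radii on most of the input cube, but it is compatible with memorizing factorially many random labels.

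Three questions remain open. First, we have not closed the factor $e$ in Cor. 1. We conjecture that the glitch-free threshold is $m!\,e^{o(m)}$. Second, for *exact* fits by real-valued scores in the regime of Cor. 1(3), our results only place the forced magnitude between $\Omega(\lambda/\log m)$ and $O(\lambda)$. Third, our trees can be exponentially large, and it would be useful to know how the forced magnitude grows when the number and depth of the trees are bounded.
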